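\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\QED}{\hfill$\Box$}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\operatorname{E}}
\newcommand{\sA}{\boldsymbol{A}}
\newcommand{\sB}{\boldsymbol{B}}
\newcommand{\sS}{\boldsymbol{S}}
\newcommand{\sV}{\boldsymbol{V}}
\newcommand{\spn}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\it #1:}\ }

\title{The Price of Strong Security in Ramp Secret Sharing\\
Schemes for General Access Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ramp secret sharing (SS) scheme for a secret with $L$ components is
strong if every set of shares that reveals $\ell$ components' worth of
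information is exactly independent of any $L-\ell$ components. Linear
ramp SS schemes can be made strong with no loss of coding rate, but the
known transformations enlarge the field and hence lengthen the shares.
We show that the lengthening cannot be avoided. For each fixed prime
power $q$, we give an access structure on $O(L^2)$ shares with the
following property. It has a linear ramp SS scheme in which each share
is one element of $\F_q$, whereas every strong ramp SS scheme for it has
a share of at least $(1-o(1))L\log q$ bits as $L\to\infty$. The bound
holds for nonlinear schemes, for every alphabet, and at every coding
rate. It follows that the worst-case cost in share size of making an
$\F_q$-linear scheme strong is asymptotic to a factor of $L$ for fixed
$q\ge3$, and lies between $(1-o(1))L$ and $2L$ for $q=2$. We also show
that, with only $O(L)$ shares, the optimal coding rate can force an
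alphabet of more than $q^{L-1}$ symbols.
\end{abstract}

\section{Introduction}

In a secret sharing (SS) scheme \cite{Shamir,Blakley}, a secret $\sS$ is
distributed among $n$ shares so that some sets of shares determine it and
the other sets are independent of it. Ramp SS schemes
\cite{BM,Yamamoto} obtain shorter shares by admitting intermediate sets.
The secret consists of $L$ components, and the access structure assigns
to each set of shares a level $\ell$, meaning that the set reveals the
fraction $\ell/L$ of the entropy of $\sS$. Every monotone assignment of
levels can be realized \cite{KOSOT}. In the best case a share is as short
as one component, so that its coding rate is $1/L$.

The level says how much is revealed, but not what is revealed. For this
reason Yamamoto \cite{Yamamoto} defined {\em strong} ramp SS schemes, in
which a set of level $\ell$ is independent of any $L-\ell$ components.
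Iwamoto and Yamamoto \cite{IY} constructed such schemes for general
access structures. They start from a {\em partially decryptable} (PD)
scheme, in which each set learns some components and nothing else, and
multiply the secret by a suitable matrix. A field with at least $2L$
elements suffices for this. They observed that strong security tends to
require a larger field, and that their matrix may fail for schemes that
are not PD. Eriguchi and Kunihiro \cite{EK} later showed that every
linear ramp SS scheme over a sufficiently large field can be made strong
with the same coding rates. Eriguchi, Kunihiro and Nuida \cite{EKN}
derived constructive transformations from strongly secure network coding.
The code of Kurihara, Matsumoto and Uyematsu \cite{KMU}, for instance,
works over an extension field of degree $2L$.

Thus strong security is free for linear schemes if only coding rates are
counted. However, an extension of degree $2L$ makes every share $2L$
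times longer. A share that was $L$ times shorter than the original
secret becomes longer than that secret. It is therefore important to know
whether a better method exists, perhaps one that is nonlinear or that
gives up some coding rate in return for a small alphabet.

The earlier lower bounds that we know of are far from deciding this.
Strong threshold schemes of rate $1/L$ correspond to orthogonal arrays
with $n+L$ columns \cite{JM}, and Stinson \cite{Stinson} used this to find
alphabets that admit a ramp scheme of rate $1/L$ but no strong one. Such
bounds on the alphabet size are at most linear in $n+L$. They give only
logarithmically many bits per share, as do the bounds for threshold
schemes of arbitrary rate due to Kilian and Nisan (see \cite{CCX}) and to
Bogdanov, Guo and Komargodski \cite{BGK}.

In this paper we prove that no method can do essentially better in the
worst case. Fix a prime power $q$. We give an access structure with
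$n=O(L^2)$ that has a linear scheme with shares of $\log q$ bits, and in
which every strong scheme has a share of $(1-o(1))L\log q$ bits. Nothing
is assumed about the strong scheme except that it meets the definition
in \cite{IY} exactly. For $q\ge3$ the leading constant is optimal.

Section 2 contains the definitions and the upper bound, which is an
application of known codes. The lower bound is proved in Section 3. The
idea is that the secrets consistent with a set of shares form an MDS
code, and that over a small alphabet these codes are forced to overlap
heavily. Each overlap discloses new information about one fixed share,
which must therefore be long. In Section 4 we show that the rate $1/L$
can require an alphabet whose size is exponential in both $L$ and $n$.

\section{Background and Preliminaries}

The secret $\sS=(S_1,\ldots,S_L)$ is uniformly distributed on $\Sigma^L$,
where the {\em alphabet} $\Sigma$ is any finite set of size $Q\ge2$. The
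shares $\sV=\{V_1,\ldots,V_n\}$ are random variables with finite ranges,
jointly distributed with $\sS$. Unions of sets of shares are written by
juxtaposition, as in $\sA\sB$ and $\sA X$. For
$J\subseteq\{1,\ldots,L\}$ we put $S_J=(S_j)_{j\in J}$. Logarithms are
binary unless a base is shown.

An access structure $\Gamma=\{{\cal A}_0,\ldots,{\cal A}_L\}$ is a
partition of the family of all subsets of $\sV$. We write
$\ell(\sA)=\ell$ if $\sA\in{\cal A}_\ell$, and call this number the
{\em level} of $\sA$. The level is assumed to be monotone under
inclusion, with $\ell(\emptyset)=0$ and $\ell(\sV)=L$.

\begin{de}[\cite{Yamamoto,IY}]\label{def:ramp}
The pair $(\sS,\sV)$ is a {\em ramp SS scheme} for $\Gamma$ if
\begin{equation}\label{eq:ramp}
H(\sS|\sA)=(L-\ell(\sA))\log Q
\end{equation}
for all $\sA\subseteq\sV$. It is {\em strong} if, in addition,
\begin{equation}\label{eq:strong}
H(S_J|\sA)=|J|\log Q\qquad\text{whenever } |J|=L-\ell(\sA).
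\end{equation}
The {\em size} of a share $V$ is $H(V)$, and its {\em coding rate} is
$H(V)/H(\sS)$. \QED
\end{de}

A lower bound on $H(V)$ is also a lower bound on the number of bits
needed to store $V$. If $V$ raises the level of some set $\sA$, then
$H(V)\ge I(V;\sS|\sA)\ge\log Q$. Hence $1/L$ is the optimal coding rate
for such a share.

A scheme is {\em linear over} $\F_q$ if $\Sigma=\F_q$ and each share is a
tuple of linear forms in $S_1,\ldots,S_L$ and in further independent
uniform elements of $\F_q$, called the random numbers. The {\em leaked
space} of $\sA$ is
\[
W(\sA)=\{u\in\F_q^L:\ u\cdot\sS
\text{ is a linear combination of the forms in }\sA\}.
\]
Given the value of $\sA$, the secret is uniform on a coset of
$W(\sA)^\perp$. Hence (\ref{eq:ramp}) holds with
$\ell(\sA)=\dim W(\sA)$. If $\sA$ and $\sB$ involve disjoint sets of
random numbers, these can cancel only within $\sA$ and within $\sB$
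separately, and so
\begin{equation}\label{eq:add}
W(\sA\sB)=W(\sA)+W(\sB).
\end{equation}

The next theorem is the upper bound that we shall match. The degree $2L$
is that of the construction in \cite{KMU}; see \cite{EKN} for the passage
from network coding to SS schemes. The degree $L$ comes from using
instead a linearized Reed--Solomon code \cite{MP} with two blocks. We
claim no novelty here, and give the proof for completeness.

\begin{thm}\label{thm:upper}
Let $\mu=L$ if $q\ge3$, and $\mu=2L$ if $q=2$. Every linear ramp SS scheme
over $\F_q$ can be transformed into a strong linear ramp SS scheme over
$\F_{q^\mu}$ with the same access structure and the same coding rates.
The size of each share is multiplied by $\mu$. \QED
\end{thm}

\pf{Proof of Theorem \ref{thm:upper}}
Let $\K=\F_{q^L}\subseteq\E=\F_{q^\mu}$, and let
$\beta_1,\ldots,\beta_L$ be a basis of $\K$ over $\F_q$. In an algebraic
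closure of $\E$, choose $\theta\notin\K$ with $\theta^{q-1}\in\E$. For
$q=2$, any element of $\E\setminus\K$ will do. For $q\ge3$, take a
$(q-1)$-th root of a generator of $\K^*$. It lies outside $\K$ because
$q-1\ge2$ divides $|\K^*|$. In both cases $\K\cap\theta\K=\{0\}$.

Consider the polynomials $f(x)=\sum_{i=0}^{L-1}f_ix^{q^i}$ with
$f_i\in\E$. They are $\F_q$-linear maps. A nonzero $f$ has at most
$q^{L-1}$ roots, so it cannot vanish on an $\F_q$-space of dimension $L$.
Put
\[
S_j=f(\beta_j),\qquad S'_j=\theta^{-1}f(\theta\beta_j),
\qquad j=1,\ldots,L.
\]
We have $S'_j\in\E$ because $q-1$ divides $q^i-1$. The maps
$f\mapsto\sS$ and $f\mapsto\sS'$ are $\E$-linear and injective. Hence
$\sS=\sS'T$ for a nonsingular matrix $T$ over $\E$.

To share a secret $\sS'\in\E^L$, apply the given linear forms to
$\sS=\sS'T$, with random numbers drawn from $\E$. Ranks do not change
under field extension. Hence all entropies are multiplied by $\mu$, and
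(\ref{eq:ramp}) holds for $\sS$ and for $\sS'$.

Let $u^{(1)},\ldots,u^{(\ell)}\in\F_q^L$ be a basis of $W(\sA)$. Given
$\sA$, the polynomial $f$ is uniform subject to fixed values of
$u^{(i)}\cdot\sS=f(\sum_ju^{(i)}_j\beta_j)$. If $|J|=L-\ell$, then the
$\ell$ elements $\sum_ju^{(i)}_j\beta_j$ and the elements
$\theta\beta_j$, $j\in J$, are $L$ linearly independent elements over
$\F_q$. Therefore
$f\mapsto(u^{(1)}\cdot\sS,\ldots,u^{(\ell)}\cdot\sS,S'_J)$ is a bijection
onto $\E^L$, and $S'_J$ is uniform given $\sA$. \QED

\medskip
We now describe what a set of shares knows in an arbitrary strong scheme.
A set $C\subseteq\Sigma^L$ is an {\em MDS code of dimension} $k$ if its
projection on any $k$ coordinates is a bijection onto $\Sigma^k$. No
linearity is implied. For a set of shares $\sA$, let $C(\sA)$ be the set
of secrets that have positive probability given the value of $\sA$. It is
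a random subset of $\Sigma^L$ which contains $\sS$. Relations between such
sets are meant to hold for every outcome of positive probability.

\begin{lem}\label{lem:mds}
A strong ramp SS scheme has the following properties.
\begin{enumerate}
\item[(i)] $C(\sA)$ is an MDS code of dimension $L-\ell(\sA)$. Given the
value of $\sA$, the secret is uniform on $C(\sA)$.
\item[(ii)] If $\ell(\sA\sB)=\ell(\sA)$, then
$C(\sA\sB)=C(\sA)\subseteq C(\sB)$. \QED
\end{enumerate}
\end{lem}

\pf{Proof of Lemma \ref{lem:mds}}
Let $|J|=L-\ell(\sA)$ and fix a value of $\sA$. By (\ref{eq:strong}),
$S_J$ is then uniform. By (\ref{eq:ramp}) and (\ref{eq:strong}) we have
$H(\sS|S_J,\sA)=0$, so $S_J$ determines $\sS$. This proves (i). For (ii),
note that $C(\sA\sB)\subseteq C(\sA)\cap C(\sB)$ always holds, and that
$|C(\sA\sB)|=|C(\sA)|$ by (i). \QED

\section{Share Size of Strong Ramp Secret Sharing Schemes}

We define our access structure by means of a linear scheme. The shares
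are arranged in rows, and a suitable choice of shares from one row forms
an additive sharing of any desired linear function of the secret.

\begin{de}\label{def:gamma}
Let $q$ be a prime power and $L\ge2$. For $0\le i\le2L$, let
$(R_{i,1},\ldots,R_{i,L})$ be independent random vectors. The vector with
$i=0$ is uniform on $\F_q^L$, and each of the others is uniform subject
to $\sum_jR_{i,j}=0$. Let $\Gamma(q,L)$ be the access structure of the
linear scheme with shares
\begin{equation}\label{eq:scheme}
X=\sum_{j=1}^LR_{0,j},\qquad V_{i,j,a}=R_{i,j}+aS_j,
\end{equation}
where $0\le i\le2L$, $1\le j\le L$ and $a\in\F_q$. \QED
\end{de}

There are $n=qL(2L+1)+1$ shares, each of size $\log q$ and coding rate
$1/L$. In any other scheme for $\Gamma(q,L)$ we keep the names $X$ and
$V_{i,j,a}$ for the corresponding shares. They are then arbitrary random
variables, and (\ref{eq:scheme}) serves only to specify the levels.

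\begin{thm}\label{thm:main}
Every strong ramp SS scheme for $\Gamma(q,L)$ with alphabet size $Q$
satisfies $Q\ge L$ and
\begin{equation}\label{eq:main}
H(X)\ \ge\ \left\{1+\left\lfloor\frac{L-1}{d}\right\rfloor
\left(1-\frac{Q}{q^{d-1}}\right)\right\}\log Q
\end{equation}
for every integer $d\ge1$. If $\lambda=\log_qL>1$, then, whatever the
value of $Q$,
\begin{equation}\label{eq:asym}
H(X)\ \ge\ \frac{\lambda-1}{\lambda+\log_q\lambda+2}\;L\log q .
\end{equation}
If $Q\ge q$, then $H(X)\ge\frac18L\log q$ for all $q$ and all $L\ge2$.
\QED
\end{thm}

\begin{rem}
For fixed $q$, the right side of (\ref{eq:asym}) is $(1-o(1))L\log q$.
Hence, if the coding rate of $X$ is $c$ times the optimum, the alphabet
must have at least $q^{(1-o(1))L/c}$ symbols.

Linear information inequalities applied to (\ref{eq:ramp}) and
(\ref{eq:strong}) cannot give such a bound. They are invariant under
scaling, and Theorem \ref{thm:upper} provides a strong scheme with
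$H(X)=\log Q$. \QED
\end{rem}

As in the argument of Csirmaz \cite{Csirmaz}, we shall add up the
information about $X$ that is disclosed along an increasing chain of sets.
In the linear scheme (\ref{eq:scheme}), our chain discloses nothing at all
about $X$. In a strong scheme, it will disclose on average almost
$\log Q$ new bits each time the level rises by a little more than
$\log_qQ$. Two lemmas are needed. The first one converts an overlap of
codes into information about $X$.

\begin{lem}\label{lem:overlap}
In a strong ramp SS scheme, let $\sA\subseteq\sA'$ be sets of shares and
let $X$ be a share. Then
\[
I(X;\sA'|\sA)\ \ge\ \Ex\log
\frac{|C(\sA')\cap C(\sA X)|\;|C(\sA)|}{|C(\sA')|\;|C(\sA X)|}.
\]
\QED
\end{lem}

\pf{Proof of Lemma \ref{lem:overlap}}
Fix a value $a$ of $\sA$. Let $a'$ and $x$ be values of $\sA'$ and $X$,
each of which is possible given $a$. By Lemma \ref{lem:mds}(i), the
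fraction in the statement equals
\[
\Psi(a',x)=|C(a)|\sum_{s\in\Sigma^L}\Pr(s|a')\Pr(s|a,x).
\]
Averaging over $a'$ and $x$ independently gives
\[
\sum_{a',x}\Pr(a'|a)\Pr(x|a)\Psi(a',x)=|C(a)|\sum_s\Pr(s|a)^2=1.
\]
Thus $\Pr(a'|a)\Pr(x|a)\Psi(a',x)$ is a probability distribution. It is
positive wherever $\Pr(a',x|a)$ is positive, since the two codes then
have a secret in common. The nonnegativity of relative entropy yields
\[
\sum_{a',x}\Pr(a',x|a)\log
\frac{\Pr(a',x|a)}{\Pr(a'|a)\Pr(x|a)\Psi(a',x)}\ \ge\ 0 .
\]
The lemma follows by averaging over $a$. \QED

\medskip
The second lemma is the heart of the proof. It shows that a small
alphabet forces the overlap to be almost complete.

\begin{lem}\label{lem:cover}
Let $d\ge1$ and $0\le k\le L-2$. Let $M$ range over the hyperplanes of
$\F_q^{d+1}$, and $D$ over its one-dimensional subspaces. Suppose that
$C_*\subseteq\Sigma^L$ is an MDS code of dimension $k$, that
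$C_M\supseteq C_*$ is an MDS code of dimension $k+1$ for each $M$, and
that any two of the codes $C_M$ lie in a common MDS code of dimension
$k+2$.
\begin{enumerate}
\item[(i)] The set $Z=\bigcup_M(C_M\setminus C_*)$ has at most
$Q^k(Q-1)^2$ elements.
\item[(ii)] Let $G_D\subseteq\Sigma^L$ be sets such that
$C_M\subseteq G_D$ whenever $D\subseteq M$. Then the average of
$\log\left(|C_M\cap G_D|/Q^k\right)$ over all pairs with
$D\not\subseteq M$ is at least $(1-Q/q^{d-1})\log Q$. \QED
\end{enumerate}
\end{lem}

\pf{Proof of Lemma \ref{lem:cover}}
(i) Any two words of $Z$ lie in a common MDS code of dimension $k+2$.
Hence a word of $Z$ is determined by its first $k+2$ coordinates. Fix
$y\in\Sigma^k$, and let $c$ be the word of $C_*$ that begins with $y$.
Suppose that $z\in C_M\setminus C_*$ also begins with $y$. Since $z$ and
$c$ are distinct words of $C_M$, they agree in no further coordinate. This
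leaves at most $(Q-1)^2$ choices for $(z_{k+1},z_{k+2})$.

(ii) For $z\in Z$, let $\alpha(z)$ be the number of $M$ with $z\in C_M$,
and let $\beta(z)$ be the number of $D$ with $z\notin G_D$. By assumption,
none of these $D$ is contained in any of these $M$. We claim that
\begin{equation}\label{eq:noninc}
\alpha(z)\beta(z)\le q^{d+1}.
\end{equation}
This follows from the standard eigenvalue bound for sets without
incidences (see Haemers \cite{Haemers}), which we recall.

Put $r=(q^d-1)/(q-1)$, $N=qr+1$ and $\sigma=q^{(d-1)/2}$. The incidence
matrix $\Lambda$ of the subspaces $M$ and $D$ has order $N$, and all its
row and column sums equal $r$. Both $\Lambda\Lambda^{\sf T}$ and
$\Lambda^{\sf T}\Lambda$ have diagonal entries $r$ and off-diagonal
entries $r-\sigma^2$. Hence $\Lambda$ multiplies by $\sigma$ the norm of
any vector orthogonal to the all-one vector. The indicator vectors $\xi$
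and $\eta$ of our two families satisfy $\xi^{\sf T}\Lambda\eta=0$. Split
each of them into a constant vector and a vector of sum zero, and put
$\tau=\sqrt{\alpha\beta}$. The Cauchy--Schwarz inequality and
$\alpha+\beta\ge2\tau$ give
\[
\frac{r\tau^2}{N}\ \le\
\sigma\tau\sqrt{\Bigl(1-\frac{\alpha}{N}\Bigr)\Bigl(1-\frac{\beta}{N}\Bigr)}
\ \le\ \sigma\tau\Bigl(1-\frac{\tau}{N}\Bigr).
\]
Thus $\tau\le\sigma N/(r+\sigma)\le\sigma(qr+1)/(r+1)\le\sigma q$, which
is (\ref{eq:noninc}).

Each $D$ lies in some hyperplane, so $C_*\subseteq G_D$. Therefore
\[
g(D,M)=\frac{|C_M\setminus G_D|}{Q^k(Q-1)}
\]
lies between $0$ and $1$. Counting the triples $(z,D,M)$ with
$z\in C_M\setminus G_D$, and using (i) and (\ref{eq:noninc}), we get
\[
\sum_{D,M}g(D,M)=\frac{1}{Q^k(Q-1)}\sum_{z\in Z}\alpha(z)\beta(z)
\ \le\ (Q-1)q^{d+1}.
\]
There are $N(N-r)=Nq^d\ge q^{2d}$ pairs with $D\not\subseteq M$. Hence
the average of $g$ over these pairs is at most $Q/q^{d-1}$. Finally, the
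inequality of weighted arithmetic and geometric means gives
\[
\frac{|C_M\cap G_D|}{Q^k}=Q-g(Q-1)=(1-g)Q+g\ \ge\ Q^{1-g}.
\]
Taking logarithms and averaging proves (ii). \QED

\pf{Proof of Theorem \ref{thm:main}}
We first compute the levels that we need. For a row $i$ and a vector
$u\in\F_q^L$, let
\[
[i,u]=\{V_{i,j,u_j}:1\le j\le L\}.
\]
Consider the linear scheme (\ref{eq:scheme}). For $i\ge1$, a linear
combination of the shares in $[i,u]$ is free of random numbers exactly
when all its coefficients are equal. For $i=0$ the coefficients must all
be zero, unless $X$ is available to cancel the sum. Thus
\begin{equation}\label{eq:rows}
W([i,u])=\spn{u}\ \ (i\ge1),\qquad W([0,u])=\{0\},\qquad
W([0,u]X)=\spn{u}.
\end{equation}
By (\ref{eq:add}), the leaked spaces of different rows add, where $X$ is
counted as a member of row $0$.

Now take any strong scheme for $\Gamma(q,L)$. From here on, codes and
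entropies refer to this scheme, while $W$ still refers to
(\ref{eq:scheme}).

\medskip\noindent{\it Step 1: One code for each subspace.}
For each subspace $U\subseteq\F_q^L$, fix a basis $b_1,\ldots,b_e$ and put
\[
\sB_U=[L+1,b_1]\cdots[L+e,b_e],\qquad C_U=C(\sB_U).
\]
Then $W(\sB_U)=U$, and $C_U$ is an MDS code of dimension $L-\dim U$. Let
$\sA$ be a set of shares from rows $0,\ldots,L$, and let $U=W(\sA)$. The
sets $\sA$, $\sB_U$ and $\sA\sB_U$ all have level $\dim U$. Hence Lemma
\ref{lem:mds}(ii), applied in both directions, gives
\begin{equation}\label{eq:canon}
C(\sA)=C_{W(\sA)}.
\end{equation}
If $U\subseteq U'$, choose $\sA$ from rows $1,\ldots,L$ with
$W(\sA)=U'$. Then $\ell(\sA\sB_U)=\ell(\sA)$, and Lemma
\ref{lem:mds}(ii) together with (\ref{eq:canon}) shows that
\begin{equation}\label{eq:nested}
U\subseteq U'\ \Longrightarrow\ C_{U'}\subseteq C_U .
\end{equation}

In particular, there are MDS codes $C'\subseteq C$ of dimensions $1$ and
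$2$, and the classical count for orthogonal Latin squares applies. Fix
$c\in C'$. For each coordinate, $Q-1$ other words of $C$ agree with $c$
there and nowhere else. The $Q-1$ other words of $C'$ agree with $c$
nowhere. Hence $(L+1)(Q-1)\le Q^2-1$, that is, $Q\ge L$.

\medskip\noindent{\it Step 2: A chain of sets.}
Let $m=\lfloor(L-1)/d\rfloor$, and let $(w,u_1,\ldots,u_{L-1})$ be an
ordered basis of $\F_q^L$. For $0\le t\le m$ put
\[
\sA_t=[0,w][1,u_1]\cdots[td,u_{td}],\qquad U_t=\spn{u_1,\ldots,u_{td}}.
\]
By (\ref{eq:rows}), $W(\sA_t)=U_t$ and $W(\sA_tX)=U_t+\spn{w}$. Thus $X$
raises the level of each $\sA_t$ by one. In particular,
$H(X|\sA_m)\ge I(X;\sS|\sA_m)=\log Q$, and so
\[
H(X)\ \ge\ H(X|\sA_0)\ \ge\ \log Q+\sum_{t=0}^{m-1}I(X;\sA_{t+1}|\sA_t).
\]
For $t<m$, let $k_t=L-(t+1)d-1$, so that $0\le k_t\le L-2$. We have
$|C(\sA_t)|/|C(\sA_tX)|=Q$ and $|C(\sA_{t+1})|=Q^{k_t+1}$. Lemma
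\ref{lem:overlap} and (\ref{eq:canon}) now give
\begin{equation}\label{eq:chain}
H(X)\ \ge\ \log Q+\sum_{t=0}^{m-1}
\Ex\log\frac{|C_{U_{t+1}}\cap C_{U_t+\spn{w}}|}{Q^{k_t}},
\end{equation}
where the expectation is over the shares.

\medskip\noindent{\it Step 3: Averaging over chains.}
Inequality (\ref{eq:chain}) holds for every ordered basis. We may
therefore choose the basis uniformly at random, independently of the
shares. Fix $t$ and an outcome of all the shares, so that all the codes
$C_U$ are fixed. Condition also on the two subspaces $U_t$ and
$Y=U_{t+1}+\spn{w}$.

The quotient $Y/U_t$ has dimension $d+1$. It contains the hyperplane
$M=U_{t+1}/U_t$ and the one-dimensional subspace
$D=(U_t+\spn{w})/U_t$. The pair $(D,M)$ is uniform among the pairs with
$D\not\subseteq M$. Indeed, the invertible linear maps of $\F_q^L$ that
preserve $U_t$ and $Y$ act transitively on these pairs, and they preserve
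the conditional distribution of the basis.

We apply Lemma \ref{lem:cover} to $Y/U_t$ with $k=k_t$. Denoting
preimages in $Y$ by a tilde, take
\[
C_*=C_Y,\qquad C_M=C_{\tilde M},\qquad G_D=C_{\tilde D}.
\]
The required inclusions follow from (\ref{eq:nested}). In particular, for
$M\ne M'$, both $C_{\tilde M}$ and $C_{\tilde M'}$ lie in
$C_{\tilde M\cap\tilde M'}$, which is an MDS code of dimension $k_t+2$.
Hence each term of the sum in (\ref{eq:chain}) has average at least
$(1-Q/q^{d-1})\log Q$. This proves (\ref{eq:main}).

\medskip\noindent{\it Step 4: The choice of $d$.}
Let $\kappa=\log_qQ$ and $\delta>0$, and take
$d=\lceil\kappa+\delta+1\rceil$. Then $Q/q^{d-1}\le q^{-\delta}$ and
$1+m=\lceil L/d\rceil\ge L/(\kappa+\delta+2)$. Thus (\ref{eq:main}) gives
\[
H(X)\ \ge\ (1-q^{-\delta})\,\frac{\kappa}{\kappa+\delta+2}\;L\log q .
\]
The right side increases with $\kappa$. Since $Q\ge L$, we have
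$\kappa\ge\lambda$, and the choice $\delta=\log_q\lambda$ gives
(\ref{eq:asym}). If $Q\ge q$, then $\kappa\ge1$, and the choice
$\delta=1$ gives the last assertion. \QED

\medskip
We can now determine what strong security costs. The {\em price} of a ramp
SS scheme is the infimum, over all strong schemes with the same access
structure and any alphabet, of the ratio of their largest share size to
the largest share size of the given scheme. Let $\pi_q(L)$ be the
supremum of the price over all linear schemes over $\F_q$ with $L$
components. Theorems \ref{thm:upper} and \ref{thm:main} give the
following.

\begin{thm}\label{thm:price}
For each fixed prime power $q\ge3$, as $L\to\infty$,
\[
(1-o(1))L\ \le\ \pi_q(L)\ \le\ L .
\]
For $q=2$, we have $(1-o(1))L\le\pi_2(L)\le2L$. \QED
\end{thm}

\begin{rem}
Theorem \ref{thm:price} remains true if the largest share size is replaced
by the total share size. To see this, add $n^2$ copies of $X$ to the $n$
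shares in (\ref{eq:scheme}). The total size is then $(n^2+n)\log q$. In a
strong scheme for the enlarged access structure, deleting all but one of
the copies of $X$ leaves a strong scheme for $\Gamma(q,L)$. Hence each
copy obeys (\ref{eq:asym}). \QED
\end{rem}

\begin{ex}
Let $q=2$ and $L=1024$, and suppose that each component of the secret has
$16$ bits. Using the linear forms (\ref{eq:scheme}) over $\F_{2^{16}}$, we
obtain a ramp SS scheme for $\Gamma(2,1024)$ with shares of $16$ bits. For
a strong scheme, (\ref{eq:main}) with $d=21$ gives
\[
H(X)\ \ge\ \Bigl(1+48\cdot\frac{15}{16}\Bigr)\cdot16=736\text{ bits}.
\]
The same bound holds for every PD scheme over this field, because the
transformation of \cite{IY} would make it strong without changing the
share sizes. \QED
\end{ex}

\section{Alphabet Size at the Optimal Coding Rate}

If we only want to exclude coding rates close to $1/L$, one step of the
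chain is enough. The number of shares can then be made linear in $L$.

\begin{de}\label{def:small}
Let $L\ge2$, and let $R_1,\ldots,R_L,R',R'',R'''$ be independent uniform
elements of $\F_q$. Let $\Gamma'(q,L)$ be the access structure of the
linear scheme with shares
\begin{align*}
X&=R_1+\cdots+R_L, & V_{j,a}&=R_j+aS_j,\\
V'_{j,a}&=S_j+aR', & V''_{j,a,b}&=S_j+aR''+bR''',
\end{align*}
where $1\le j\le L$ and $a,b\in\F_q$. \QED
\end{de}

This scheme has $n=(q^2+2q)L+1$ shares, each of coding rate $1/L$.

\begin{thm}\label{thm:alphabet}
Every strong ramp SS scheme for $\Gamma'(q,L)$ with alphabet size $Q$
satisfies
\begin{equation}\label{eq:two}
H(X)\ \ge\ \left(2-\frac{Q}{q^{L-2}}\right)\log Q .
\end{equation}
If the coding rate of $X$ is $1/L$, then
\begin{equation}\label{eq:alphabet}
Q\ \ge\ 1+\frac{q^L-1}{q-1}\ >\ q^{L-1}.
\end{equation}
\QED
\end{thm}

\begin{rem}
For fixed $q$ and $\varepsilon>0$, (\ref{eq:two}) shows that coding rates
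of at most $(2-\varepsilon)/L$ require $Q\ge\varepsilon q^{L-2}$, which is
exponential in $n$. For $q\ge3$, (\ref{eq:alphabet}) and Theorem
\ref{thm:upper} show that $\F_{q^L}$ is exactly the smallest extension of
$\F_q$ that can serve as the alphabet of a strong scheme for
$\Gamma'(q,L)$ with all coding rates $1/L$. \QED
\end{rem}

\pf{Proof of Theorem \ref{thm:alphabet}}
For each one-dimensional subspace $D$ of $\F_q^L$ fix a generator $w$, and
for each hyperplane $M$ fix a vector $h$ with $M=h^\perp$. For
$M'=h'^{\perp}\ne M$, put
\[
\sA_D=\{V_{j,w_j}\}_{j=1}^L,\qquad
\sA'_M=\{V'_{j,h_j}\}_{j=1}^L,\qquad
\sA''_{M,M'}=\{V''_{j,h_j,h'_j}\}_{j=1}^L .
\]
In the linear scheme of Definition \ref{def:small},
\[
W(\sA_D)=\{0\},\quad W(\sA_DX)=D,\quad W(\sA'_M)=M,\quad
W(\sA''_{M,M'})=M\cap M'.
\]
The three kinds of sets involve disjoint random numbers, so
(\ref{eq:add}) gives the levels of unions of sets of different kinds.

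In the strong scheme, let $C_*=\{\sS\}$, $C_M=C(\sA'_M)$ and
$G_D=C(\sA_DX)$. By Lemma \ref{lem:mds}, each $C_M$ is an MDS code of
dimension $1$ containing $C_*$, the codes $C_M$ and $C_{M'}$ lie in the
MDS code $C(\sA''_{M,M'})$ of dimension $2$, and $C_M\subseteq G_D$
whenever $D\subseteq M$. Thus the hypotheses of Lemma \ref{lem:cover} hold
for every outcome, with $k=0$ and $d=L-1$.

Let $D\not\subseteq M$. Then $X$ raises the levels of both $\sA_D$ and
$\sA_D\sA'_M$ by one, and $C(\sA_D\sA'_M)=C_M$ by Lemma
\ref{lem:mds}(ii). Lemma \ref{lem:overlap} gives
\begin{equation}\label{eq:onestep}
\begin{split}
H(X)&\ \ge\ I(X;\sA'_M|\sA_D)+H(X|\sA_D\sA'_M)\\
&\ \ge\ \Ex\log|C_M\cap G_D|+\log Q .
\end{split}
\end{equation}
Averaging over these pairs and applying Lemma \ref{lem:cover}(ii), we
obtain (\ref{eq:two}).

Suppose now that $H(X)=\log Q$. Since $C_M\cap G_D$ always contains $\sS$,
(\ref{eq:onestep}) forces $C_M\cap G_D=\{\sS\}$ whenever
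$D\not\subseteq M$. Given $M\ne M'$, choose $D\subseteq M'$ with
$D\not\subseteq M$. Then $C_M\cap C_{M'}\subseteq C_M\cap G_D=\{\sS\}$.
Hence the $N=(q^L-1)/(q-1)$ sets $C_M\setminus C_*$ are disjoint, and each
has $Q-1$ elements. Lemma \ref{lem:cover}(i) gives $N(Q-1)\le(Q-1)^2$,
which is (\ref{eq:alphabet}). \QED

\begin{rem}
The lower bounds use the exact equalities (\ref{eq:ramp}) and
(\ref{eq:strong}). They do not cover schemes that are only approximately
strong, or schemes in which a set may learn less than its level
prescribes. The upper bound is proved only when the given scheme is
linear. Two questions are left open. The first is the leading constant of
$\pi_2(L)$. The second is the dependence on $n$: for fixed $q$, Theorem
\ref{thm:main} gives a price of order $\sqrt n$, and we do not know
whether a linear scheme with one field element per share can have a price
of order $n$. \QED
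\end{rem}

\end{document}
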